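# Order-Tight Bounds on Insertion Search for Cyclic Age of Information Scheduling With Packet Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic scheduler serves the sources of a status update system by repeating a fixed pattern. *Insertion search* (IS) builds such a pattern from round robin by repeatedly making the best single insertion, and it is used as a near-optimal benchmark for the weighted age of information (AoI). We show that, when the number of iterations is unlimited, the worst-case ratio of IS to the optimum cyclic schedule is $\Theta(\sqrt{1+\kappa})$, where $\kappa$ bounds the squared coefficients of variation of the service times. For every $\kappa\ge15$, we construct a three-source system, with two small weights and small drop probabilities, in which every pattern that IS ever produces is more than $(\sqrt\kappa-1)/2$ times worse than the optimum. The matching upper bound, whose absolute constant is large, holds for any number of sources and any weights and drop probabilities. With unlimited iterations, IS also exceeds the best probabilistic scheduler by at most the largest mean service time. It is within a factor of 2 of the optimum for equal mean service times, and within a factor of 23 for two sources. Finally, with three deterministic sources and pattern size limited to $I$, IS can be $\Omega(\sqrt I)$ times worse than the best pattern of that size.

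## 1 Introduction

In a multi-source status update system, a server polls several sources over a shared channel in order to keep the information at a monitor fresh. Freshness is commonly measured by the weighted average of the mean AoI values of the sources. Cyclic schedulers are attractive in this setting because they need no feedback and take constant time per decision. The difficulty lies in the off-line choice of the pattern, especially when the sources differ in their service times and drop probabilities.

Gamgam, Akar and Ulukus [2] proposed IS for this task and proved that it is optimal for two sources without packet errors. Liyanaarachchi, Ulukus and Akar [1] extended IS to channels with packet errors. They also let it continue after an insertion that increases the AoI, so that it can leave a local minimum. In their two-source experiments, IS is nearly optimal even for highly variable service times, where their scalable scheduler SAMS is not. On this evidence they use IS as the benchmark for three sources, while noting that it has no proven guarantee for more than two sources with packet errors.

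This paper determines, up to an absolute constant, the best guarantee that IS can have. Let $\kappa$ be the largest squared coefficient of variation (scov) of the service times. Our main contributions are as follows.

- For every $\kappa\ge15$, we construct a three-source system in which IS stays more than a factor $(\sqrt\kappa-1)/2$ above the optimum forever, under every tie-breaking rule (Theorem 1). Two of the weights are small but positive, and the drop probabilities may take any sufficiently small values.
- With unlimited iterations, IS exceeds the best probabilistic scheduler by at most the largest mean service time (Theorem 2). It is therefore a 2-approximation when all mean service times are equal.
- With unlimited iterations, IS is within a factor $O(\sqrt{1+\kappa})$ of the optimum in every system (Theorem 3), which matches Theorem 1. In particular, it is a constant-factor approximation for deterministic or exponential service times. Our constant is large, and we have not optimized it.
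- For two sources and unlimited iterations, the factor is at most 23 for all variances and drop probabilities (Theorem 4). Three is thus the smallest number of sources for which the ratio is unbounded.
- The upper bounds do need many iterations. With three deterministic sources and size budget $I$, IS can lose a factor of order $\sqrt I$ to a pattern of size $I$ (Theorem 5).

Section 2 reviews related work and Section 3 gives the model. Section 4 computes the effect of one insertion. Section 5 presents the three-source construction, and Section 6 proves the upper bounds. Section 7 treats finite budgets, and Section 8 concludes.

## 2 Related Work

Cyclic scheduling with heterogeneous random service times is studied in [2] without packet errors and in [1], [3], [4] with packet errors. A variant of IS is used for dedicated and shared servers in [5]. The closest results to ours are the two-source optimality theorem of [2] and the experiments of [1]. To our knowledge, neither an approximation guarantee nor an unbounded gap was known for IS with more than two sources.

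Other algorithms have guarantees in related models. For data broadcast with unit-length messages, there is a square-root lower bound [7], a greedy 2-approximation and a 9/8-approximation [8], and an approximation scheme [10]. For unequal lengths, [9] gives a 3-approximation. The effect of transmission errors on evenly spaced schedules is computed in [11], and [6] bounds the AoI of randomized and max-weight policies in slotted networks with errors. Our aim is to analyze the benchmark IS, and we do not improve these approximation factors.

We borrow two general ideas. A greedy rule can be compared with a randomized one [6], [8]. A local optimum can be analyzed by averaging over moves suggested by a reference solution [12]. The greedy rules in [6], [8] append packets to the end of a schedule, whereas IS may insert anywhere and has to keep all of its earlier choices.

## 3 System Model

We use the model of [1]. Source-$n$, $1\le n\le N$, has weight $w_n>0$, with $\sum_n w_n=1$. Its service time has mean $s_n>0$, finite second moment $q_n$, variance $v_n$, and scov $c_n=v_n/s_n^2$. Its packets are dropped with probability $p_n<1$, and $u_n=1-p_n$. All service times and drops are independent. We write $\kappa=\max_n c_n$, and use $s_{\max}$, $s_{\min}$ and $p_{\min}$ for the extreme values of the parameters.

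The server never idles, and each packet carries a sample taken at the start of its service. The age of source-$n$ is the time since the start of its last delivered packet.

A pattern $P=[P_0,\dots,P_{K-1}]$ contains every source and is repeated forever. Its weighted AoI is denoted by $\Delta(P)$, and $\Delta^*=\inf_P\Delta(P)$. The probabilistic scheduler P-GAW draws each source independently from a fixed distribution. The infimum of its weighted AoI over all distributions is denoted by $\Delta_{\rm PGAW}$.

A *run* of IS is a sequence $P^{(N)},P^{(N+1)},\dots$ with $P^{(N)}=[1,\dots,N]$. The pattern $P^{(i+1)}$ has the smallest weighted AoI among all patterns obtained from $P^{(i)}$ by inserting one packet of any source at any position. With budget $I$, IS returns the best pattern of size at most $I$ in the run. For unlimited iterations we define
$$\Delta_{\rm IS}=\inf_i\Delta(P^{(i)}).$$
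Ties may be broken arbitrarily, and all of our results hold for every run.

## 4 AoI Analysis

### 4.1 Backward and Forward Times

Extend $P$ periodically to all integers. Let $\sigma_j=s_{P_j}$ and $T=\sum_{j=0}^{K-1}\sigma_j$. If source-$n$ appears $\alpha_n$ times in $P$, its rate is $\lambda_n=\alpha_n/T$, so that $\sum_n\lambda_ns_n=1$. For a periodic sequence $x$, write $\langle x\rangle=\frac1T\sum_{j=0}^{K-1}\sigma_jx(j)$. *Position* $j$ is the start of packet $j$.

For $i<k$, let $\pi_n(i,k)=p_n^r$, where $r$ is the number of source-$n$ packets strictly between $i$ and $k$, and $0^0=1$. Define
$$a_n(j)=\sum_{i<j}\sigma_i\pi_n(i,j),\qquad f_n(j)=\sum_{k\ge j}\sigma_k\pi_n(j-1,k).\tag{1}$$
These are the mean age of source-$n$ at position $j$ and the mean time from position $j$ to its next delivery. With $\rho_n(j)=p_n$ if $P_j=n$, and $\rho_n(j)=1$ otherwise,
$$a_n(j+1)=\sigma_j+\rho_n(j)a_n(j),\qquad f_n(j)=\sigma_j+\rho_n(j)f_n(j+1).\tag{2}$$

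The packets of source-$n$ contribute exactly $s_n/u_n$ to each sum in (1). Hence $\bar a_n=a_n-s_n/u_n$ and $\bar f_n=f_n-s_n/u_n$ are nonnegative. Let $z_n=p_n^{\alpha_n}$. Grouping the terms of (1) by periods gives
$$\frac{Tz_n}{1-z_n}\le a_n(j)\le\frac T{u_n},\qquad f_n(j)\le\frac T{u_n}.\tag{3}$$

Put $A=\sum_nw_na_n$, $F=\sum_nw_nf_n$ and $\Pi=A+F$. Put also $X_n=\langle a_n\rangle$ and $X=\sum_nw_nX_n$. The mean area under the age curve of source-$n$ during packet $j$ is $\sigma_ja_n(j)+q_{P_j}/2$. Therefore,
$$\Delta(P)=X+R(\lambda),\qquad R(\lambda)=\tfrac12\sum_n\lambda_nq_n\ge\tfrac12\langle\sigma\rangle.\tag{4}$$
Exchanging the order of summation in (1), and then using (2), we obtain
$$\langle f_n(\cdot+1)\rangle=X_n,\qquad\langle a_n+f_n\rangle\le2X_n+\langle\sigma\rangle,\qquad\langle\Pi\rangle\le2\Delta(P).\tag{5}$$

### 4.2 Effect of One Insertion

**Lemma 1.** Insert a source-$m$ packet at position $j$. The mean area per period under the age curve of source-$n$ increases by
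$$\begin{cases}\dfrac{q_m}2+s_m\big(a_n(j)+f_n(j)\big)+\dfrac{s_m^2z_n}{1-z_n},&n\ne m,\\[2mm]\dfrac{q_m}2+\dfrac{s_m^2}{u_m}-\xi_mu_m\bar a_m(j)\bar f_m(j),&n=m,\end{cases}\tag{6}$$
where $\xi_m=\dfrac{1-z_m}{1-p_mz_m}\in\left[\dfrac{\alpha_m}{\alpha_m+1},1\right]$.

**Proof:** Write $a=a_n(j)$, $f=f_n(j)$ and $z=z_n$. Let $a+d$ be the new mean age at the start of the old packet $j$. By (2), the mean age at the old packet $k$, $j\le k<j+K$, changes by $d\,\pi_n(j-1,k)$. The mean age at the start of the inserted packet is $a+zd$. The area therefore increases by
$$q_m/2+s_ma+d\big(s_mz+(1-z)f\big).$$

If $n\ne m$, then $a+d=s_m+a+zd$, so $d=s_m/(1-z)$. This gives the first case.

If $n=m$, then $a+d=s_m+p_m(a+zd)$, so $d=-u_m\bar a_m/(1-p_mz)$. The second case follows from
$$s_mz+(1-z)f=(1-z)\bar f_m+s_m(1-p_mz)/u_m.$$
Finally, $\xi_m=\sum_{r<\alpha_m}p_m^r\big/\sum_{r\le\alpha_m}p_m^r$, which lies in the stated range. ∎

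Let $P'$ be the new pattern. Define the *gain* $g(m,j)$ as $s_m\Delta(P)$ minus the weighted sum over $n$ of (6). Then
$$\Delta(P')=\Delta(P)-\frac{g(m,j)}{T+s_m}.\tag{7}$$
We have $u_m\bar a_m\bar f_m=u_ma_mf_m-\big(s_m(a_m+f_m)-s_m^2/u_m\big)$, where the bracket is nonnegative. Moreover, (3) and (4) give $\sum_nw_nz_n/(1-z_n)\le\Delta(P)/T$. Consequently,
$$g(m,j)\ge\xi_mw_mu_ma_m(j)f_m(j)-s_m\big(\Pi(j)-\Delta(P)\big)-\frac{q_m}2-\frac{s_m^2\Delta(P)}T.\tag{8}$$

### 4.3 Bounds in Terms of the Rates

For positive rates with $\sum_n\lambda_ns_n=1$, let
$$D(\lambda)=\sum_n\frac{w_n}{u_n\lambda_n},\qquad\Gamma(\lambda)=\tfrac12\sum_n\lambda_nv_n.$$
The next lemma is a form of standard bounds [7], [11]. We include its proof for completeness.

**Lemma 2.** We have $\Delta_{\rm PGAW}=\inf_\lambda\,[D(\lambda)+R(\lambda)]$. Every pattern $Q$ with rates $\lambda$ satisfies
$$\Delta(Q)\ge\sum_nw_ns_n+\frac{1+p_{\min}}2D(\lambda)+\Gamma(\lambda),\qquad\Delta(Q)\ge\sum_n\frac{w_ns_n}{u_n}+R(\lambda).\tag{9}$$
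In particular, $D(\lambda)\le2\Delta(Q)$ and $R(\lambda)\le\Delta(Q)$.

**Proof:** Let P-GAW choose source-$n$ with probability $\lambda_n/H$, where $H=\sum_m\lambda_m$. The mean age $a$ of source-$n$ at the start of a packet satisfies $a=1/H+(1-u_n\lambda_n/H)a$. Hence $a=1/(u_n\lambda_n)$, and the argument for (4) gives $D+R$.

For a pattern, the mean AoI of source-$n$ is $s_n+\mathbb E[Y^2]/(2\mathbb E[Y])$, where $Y$ is the time between two consecutive deliveries [1, Section 4.2]. This interval starts at a uniformly distributed appearance of source-$n$ and spans $M$ appearances. Here $M$ is an independent geometric variable, with $\mathbb E[M]=1/u_n$ and $\mathbb E[M^2]=(1+p_n)/u_n^2$. Averaging over the starting appearance and using Jensen's inequality,
$$\mathbb E[Y\mid M]=M/\lambda_n,\qquad\mathbb E[Y^2\mid M]\ge M^2/\lambda_n^2+2M\Gamma(\lambda)/\lambda_n.$$
This proves the first inequality in (9). The second follows from (4) and $a_n\ge s_n/u_n$. ∎

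## 5 Lower Bound for Three Sources ($N=3$)

### 5.1 Construction

Given $\kappa\ge15$, choose $\varepsilon\in(0,0.1)$ with $\kappa=1/\varepsilon+4+3\varepsilon$, and put $\delta=\varepsilon^2$. For a small $\eta>0$, consider the following system with arbitrary drop probabilities $p_n\in[0,\eta]$.

| Source | Weight | Mean | Variance | Scov |
|---|---|---|---|---|
| 1 | $1-2\eta$ | $\varepsilon$ | $(1+\varepsilon)(\varepsilon+3\delta)$ | $\kappa$ |
| 2 | $\eta$ | $1$ | $0$ | $0$ |
| 3 | $\eta$ | $\delta$ | $4\delta^2$ | $4$ |

A good pattern separates the packets of source-1 by runs of source-3 and almost never serves source-2. We will see that IS instead keeps separating them by packets of source-2.

We compare this system with its *limit system*, which has $w=(1,0,0)$ and no drops, and whose AoI we denote by $\Delta^\circ$. A *cell* is a source-1 packet together with all packets before the next source-1 packet. Its length $\ell$ is the sum of their mean service times. An insertion *in a cell* is an insertion directly after one of its packets.

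By (4), a cell contributes the area $\ell^2/2+s_1\ell+\frac12\sum v$ in the limit system, where the sum is over its packets. Let
$$\Delta_0=\tfrac12+2\varepsilon+\tfrac32\delta=\varepsilon\kappa/2,$$
and define the *excess* of a cell as its area minus $\Delta_0\ell$. If $E$ is the total excess of a pattern, then $\Delta^\circ=\Delta_0+E/T$.

Adding a packet of source $m\in\{2,3\}$ to a cell of length $\ell$ increases its excess by $s_m(\ell+s_m/2+\varepsilon-\Delta_0)+v_m/2$. Direct substitution gives the following excesses:

- the *plain* cell $(1,2)$ has excess $0$;
- the *mixed* cells $(1,2,3)$ and $(1,3,2)$ have excess $\delta/2+\delta^2$;
- the *short* cell $(1,3)$ has excess $\delta+\delta^2$;
- the cell $(1)$ has excess $3\delta/2$.

Thus, an insertion into a plain, mixed or short cell changes $E$ by the amount $d$ in Table 1.

**Table 1.** Change of the excess under one insertion.

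| Inserted source | Location | $d$ |
|---|---|---|
| 1 | between the 2 and the 3 of a mixed cell (*split*) | $\delta/2$ |
| 1 | anywhere else | $3\delta/2$ |
| 2 | in a short cell (*fill*) | $-\delta/2$ |
| 2 | in a plain or mixed cell | at least $1-3\delta/2$ |
| 3 | in a plain cell | $\delta/2+\delta^2$ |
| 3 | in a mixed cell | $\delta/2+2\delta^2$ |
| 3 | in a short cell | $-\delta/2+2\delta^2$ |

A split turns a mixed cell into a plain cell and a short cell. A fill turns the short cell back into a mixed cell. The two steps together add one plain cell, and at each step an insertion of source-3 narrowly loses.

**Theorem 1.** For every $\kappa\ge15$ and all sufficiently small $\eta>0$, every run of IS on the above system satisfies
$$\Delta_{\rm IS}>\frac{\sqrt\kappa-1}2\,\Delta^*.$$

### 5.2 Proof of Theorem 1

Constants in $O(\cdot)$ may depend on $\kappa$, but not on $\eta$, the drop probabilities, or the pattern.

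A *gap* of source-3 is the total mean service time strictly between two consecutive source-3 packets. Let $G=4/\sqrt\eta$. Call a pattern *regular* if

- all of its cells are plain, mixed or short;
- at most one cell is short; and
- every gap of source-3 is at most $G+1$.

Round robin consists of one mixed cell and is regular. We show that IS preserves regularity. Let $P$ be regular. Then $T\ge1$ and $0\le E/T\le2\delta$.

**Step 1: Comparison with the limit system.** Cells have length less than 2, so $a_1$ and $f_1$ are within $O(\eta)$ of their values in the limit system. Furthermore,
$$a_2,f_2=O(1),\qquad a_3,f_3=O(\eta^{-1/2}),\qquad z_n=O(\eta),\qquad\xi_n=1-O(\eta).$$
By (4), $\Delta(P)=\Delta^\circ(P)+O(\sqrt\eta)$. By (6) and (7), inserting source-$m$ at position $j$ gives
$$\Delta(P')-\Delta(P)=\Delta^\circ(P')-\Delta^\circ(P)-\frac{B}{T+s_m}+O\!\left(\frac{\sqrt\eta}T\right).\tag{10}$$
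Here $B=\eta\,\xi_3u_3\bar a_3(j)\bar f_3(j)$ if $m=3$, and $B=0$ otherwise. In the limit system,
$$\Delta^\circ(P')=\Delta_0+\frac{E+d}{T+s_m}=\Delta^\circ(P)+\frac{d-s_mE/T}{T+s_m}.\tag{11}$$

Suppose that source-3 is inserted in a cell that already contains it. Then one of $\bar a_3(j)$ and $\bar f_3(j)$ is at most $2+p_3\,O(\eta^{-1/2})=O(1)$, so $B=O(\sqrt\eta)$. The term containing $B$ can therefore be absorbed in the error term of (10), except when source-3 is inserted in a plain cell. That exceptional insertion preserves the first two conditions of regularity.

**Step 2: The cells.** Suppose first that there is no short cell. Then there is a mixed cell, and a split is available. We compare its value of $\Delta^\circ(P')$ with those of the other non-exceptional insertions.

- Any other insertion of source-1 is worse by $\delta/(T+\varepsilon)$.
- An insertion of source-3 in a mixed cell is worse by at least $2\delta^2/(T+\varepsilon)$, because $\delta\le\varepsilon$ and $E\ge0$.
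- An insertion of source-2 increases $\Delta^\circ$ by at least $(1-7\delta/2)/(2T)$, whereas the split increases it by at most $\delta/(2T)$.

Suppose next that there is a short cell. Then $E>\delta$, and the fill gives $\Delta^\circ(P')=\Delta_0+(E-\delta/2)/(T+1)$. Every other insertion has $d\ge-\delta/2+2\delta^2$ and $s_m\le1$. It is therefore worse by at least $2\delta^2/(T+1)$.

In both cases, every competing non-exceptional insertion loses by at least $\delta^2/T$. For small $\eta$, this exceeds the errors in (10). Hence IS either inserts source-3 in a plain cell, or splits when there is no short cell, or fills the short cell. Each of these moves preserves the first two conditions.

**Step 3: The gaps.** If all gaps are smaller than $G$, then they are at most $G+1$ after any insertion.

Otherwise, take the position nearest to the middle of a gap of length at least $G$. There, $\bar a_3,\bar f_3\ge G/2-1$, so $B\ge3$ for small $\eta$. By (10) and (11), inserting source-3 at this position lowers $\Delta$ by at least $1/T$. An insertion of source-1 or source-2 lowers $\Delta$ by at most $(3\delta+O(\sqrt\eta))/T<1/T$. Thus IS inserts source-3, which lengthens no gap.

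All patterns in the run are therefore regular, and
$$\Delta_{\rm IS}\ge\Delta_0-O(\sqrt\eta).\tag{12}$$

**Step 4: A better pattern.** Take the smallest $k\ge1$ such that $\ell=\varepsilon+k\delta\ge\sqrt{v_1}=\varepsilon\sqrt\kappa$. Let $Q$ consist of one plain cell and $M$ cells that each contain source-1 followed by $k$ packets of source-3. As $M\to\infty$,
$$\Delta^\circ(Q)\to\varepsilon+\frac\ell2+\frac{v_1+4k\delta^2}{2\ell}\le\varepsilon\left(\sqrt\kappa+1+\tfrac52\varepsilon\right).$$
Since $\frac52\varepsilon\sqrt\kappa=\frac52\sqrt{v_1}\le\frac52\sqrt{0.143}<1$, we have
$$\frac{\Delta_0}{\varepsilon(\sqrt\kappa+1+\frac52\varepsilon)}=\frac{\kappa}{2(\sqrt\kappa+1+\frac52\varepsilon)}>\frac{\sqrt\kappa-1}2.$$
Fix $M$ so large that $\Delta_0/\Delta^\circ(Q)>(\sqrt\kappa-1)/2$. For this fixed pattern, $\Delta(Q)\to\Delta^\circ(Q)$ as $\eta\to0$. Together with (12), this proves the theorem. ∎

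**Remark 1.** For $\varepsilon=0.09$, $0.01$ and $0.001$, the values of $\kappa$ are about $15.4$, $104$ and $1004$. For small $\eta$, the last display gives ratios above $1.49$, $4.6$ and $15.3$, respectively. For comparison, the two-source experiment with highly variable service times in [1] uses a scov of 15.

**Remark 2.** In Lemma 2, take $\lambda_1=\varepsilon^{-1/2}$ and $\lambda_2=\sqrt\eta$, and give the remaining time to source-3. For small $\eta$, this shows that $\Delta_{\rm PGAW}=O(\sqrt\varepsilon)$, with an absolute constant. Thus IS also loses a factor of order $\sqrt\kappa$ to P-GAW in this system.

## 6 Upper Bounds for a General Number of Sources

### 6.1 Stable Patterns

For $0<\theta<1$, call a pattern $P$ *$\theta$-stable* if
$$\theta w_mu_ma_m(j)f_m(j)\le s_m\big(\Pi(j)-\theta\Delta(P)\big)+q_m/2\quad\text{for all }m,j.\tag{13}$$

**Lemma 3.** For every $\theta\in(0,1)$, every run of IS contains a $\theta$-stable pattern.

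**Proof:** Let $g_i$ be the largest gain at $P^{(i)}$, and let $T_i\in[is_{\min},is_{\max}]$ be the mean duration of this pattern. By (7), if $g_i>0$, the next step lowers the AoI by at least $g_i/(T_i+s_{\max})$.

We first show that every count $\alpha_m$ tends to infinity. Otherwise, some $\alpha_m$ is eventually constant. Near the middle of the longest interval between two appearances of source-$m$, both $a_m$ and $f_m$ are then $\Omega(T_i)$. By (3), $\Pi=O(T_i)$, so (8) gives $g_i=\Omega(T_i^2)$ for all large $i$. The AoI would eventually become negative, which is impossible.

Similarly, since $\sum_i1/i$ diverges, there are infinitely many $i$ with $g_i\le(1-\theta)s_{\min}\Delta^*/2$. Here $\Delta^*>0$ by (4). Choose such an $i$ so large that $\xi_m\ge\theta$ for all $m$ and $s_{\max}/T_i\le(1-\theta)/2$. Then (8) implies (13). ∎

### 6.2 Comparison With the Probabilistic Scheduler

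**Theorem 2.** In every system, $\Delta_{\rm IS}\le\Delta_{\rm PGAW}+s_{\max}$. Consequently,
$$\Delta_{\rm IS}\le\frac2{1+p_{\min}}\Delta^*+\frac32s_{\max}.$$
If all mean service times are equal, then $\Delta_{\rm IS}\le2\Delta^*$.

**Proof:** Let $P$ be a $\theta$-stable pattern in the run. Put $\mu=\max_j\Pi(j)-\theta\Delta(P)$ and $m_n=\max_j(a_n(j)+f_n(j))$.

By (2), $a_n+f_n$ is constant between consecutive source-$n$ packets. Across a source-$n$ packet $i$, it increases by $u_n(f_n(i+1)-a_n(i))$. Choose consecutive source-$n$ packets $i<k$ between which it equals $m_n$. By maximality, (2), and $a_n,f_n\ge s_n/u_n$,
$$a_n(i+1)\le a_n(i)\le f_n(i+1),\qquad f_n(k)\le f_n(k+1)\le a_n(k).$$
Thus $a_n-f_n$ passes from a nonpositive to a nonnegative value, in steps of at most $2s_{\max}$. At some position, we therefore have $a_n+f_n=m_n$ and $|a_n-f_n|\le s_{\max}$. At this position, $m_n\le s_{\max}+2\sqrt{a_nf_n}$.

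For any rates $\lambda$, the inequality of arithmetic and geometric means and (13) give
$$2w_n\sqrt{a_nf_n}\le\frac{w_n}{\theta u_n\lambda_n}+\lambda_n\theta w_nu_na_nf_n\le\frac{w_n}{\theta u_n\lambda_n}+\lambda_n\left(s_n\mu+\frac{q_n}2\right).$$
Summing over $n$,
$$\theta\Delta(P)+\mu\le\sum_nw_nm_n\le s_{\max}+D(\lambda)/\theta+\mu+R(\lambda).$$
Cancel $\mu$, let $\theta\to1$, and apply Lemma 2 to obtain the first claim.

For the other two claims, take $\lambda$ to be the rates of an arbitrary pattern $Q$. Since $R(\lambda)\le\Gamma(\lambda)+s_{\max}/2$, we have $\Delta_{\rm IS}\le D(\lambda)+\Gamma(\lambda)+\frac32s_{\max}$. Both claims now follow from the first inequality in (9). ∎

By Remark 2, the coefficient of $s_{\max}$ in the first claim cannot be reduced below $1/2$. Theorem 2 is strong when single packets are short compared with the optimum AoI. It gives no bounded ratio when some packets are much longer, and we treat this case next.

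### 6.3 A Bound in Terms of the Scov Alone

We first show that, in a stable pattern far from the optimum, the term $X$ in (4) is a small part of the AoI.

**Lemma 4.** If $P$ is $\theta$-stable, then for every pattern $Q$,
$$X^2\le\frac{4\Delta(Q)}\theta\Big((2-\theta)\Delta(P)+\Delta(Q)\Big).$$

**Proof:** By (1), $a_n(j)f_n(j)=\sum_{i<j\le k}\sigma_i\sigma_k\pi_n(i,k)$. Using periodicity and $\pi_n\le1$,
$$T\langle a_nf_n\rangle=\sum_{i=0}^{K-1}\sigma_i\sum_{k>i}\sigma_k\pi_n(i,k)\sum_{i<j\le k}\sigma_j\ge\frac12\sum_{i=0}^{K-1}\sigma_if_n(i+1)^2.$$
By Jensen's inequality and (5), $\langle a_nf_n\rangle\ge X_n^2/2$.

Let $\lambda$ be the rates of $Q$. Average (13) over the positions, multiply by $\lambda_m$, and sum over $m$. With (5), this gives
$$\frac\theta2\sum_n\lambda_nu_nw_nX_n^2\le(2-\theta)\Delta(P)+R(\lambda).$$
The Cauchy–Schwarz inequality gives $X^2\le D(\lambda)\sum_n\lambda_nu_nw_nX_n^2$. Lemma 2 completes the proof. ∎

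If $X$ is small, almost all of the AoI comes from the service of long packets. By (4), these have an average length of at most about $2\Delta(P)$. The next lemma shows that stability forces them to be slightly longer than this, unless sources with a large ratio $q_n/s_n$ carry some of the weight.

For the rest of this subsection, let $\theta=0.999$, let $P$ be $\theta$-stable, and choose the unit of time so that $\Delta(P)=1$. Put $\gamma=0.009$. Call source-$n$ *light* if $q_n\le2\gamma s_n$, and *heavy* otherwise. Let $W$ be the total weight of the heavy sources. Define
$$h(j)=\Pi(j)-0.99,\qquad y_j=A(j)+F(j+1).$$
By (2) and (5), we have $\Pi(j)\le\sigma_j+y_j$, $\Pi(j+1)\le\sigma_j+y_j$, and $\langle y\rangle=2X$. For a light source, (13) implies
$$\theta w_nu_na_n(j)f_n(j)\le s_nh(j).\tag{14}$$
In particular, $h\ge0$ whenever $W<1$.

**Lemma 5.** Suppose that $W<1$. Let $i<k$ be any two packets, and let $\ell=\sum_{i<l<k}\sigma_l$. Then
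$$1.9305\le(0.475+W)(\sigma_i+\sigma_k)+1.475\,(y_i+y_k)+\ell.\tag{15}$$

**Proof:** For $i<b\le k$, put $x_b=\sum_{i<l<b}\sigma_l$ and
$$U_b=\sum_{n\text{ light}}w_n\pi_n(i,b)a_n(i+1),\qquad V_b=\sum_{n\text{ light}}w_n\pi_n(b-1,k)f_n(k).$$
By (1), $U_k\le A(k)$ and $V_{i+1}\le F(i+1)$. Also,
$$a_n(b)\le x_b+\pi_n(i,b)a_n(i+1),\qquad f_n(b)\le\ell-x_b+\pi_n(b-1,k)f_n(k).$$
For the heavy sources, we use $a_n(i+1)\le\sigma_i+a_n(i)$ and $f_n(k)\le\sigma_k+f_n(k+1)$. Summing over the sources,
$$\Pi(b)\le U_b+V_b+\ell+W(\sigma_i+\sigma_k)+A(i)+F(k+1).\tag{16}$$

Next we bound the rate at which $U$ decreases. Suppose that packet $l$, $i<l<k$, belongs to a light source $n$. Then
$$U_l-U_{l+1}=w_nu_n\pi_n(i,l)a_n(i+1).$$
For $i<b\le l$, we have $a_n(b)\ge\pi_n(i,b)a_n(i+1)$ and $f_n(b)\ge\pi_n(b-1,l)(x_{l+1}-x_b)$. Since $\pi_n(i,b)\pi_n(b-1,l)=\pi_n(i,l)$, inequality (14) gives
$$\theta\,\frac{U_l-U_{l+1}}{\sigma_l}\,(x_{l+1}-x_b)\le h(b).\tag{17}$$
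This also holds when $b=l+1$ or the source is heavy, since the left side is then zero.

Let $\hat U$, $\hat V$ and $\hat h$ be the piecewise linear functions on $[0,\ell]$ with values $U_b$, $V_b$ and $h(b)$ at $x_b$. Both sides of (17) can be interpolated linearly in $x_b$. Hence, for almost every $x$ and every $t<x$,
$$-\hat U'(x)\le\frac{\hat h(t)}{\theta(x-t)}.$$
Put $x^*=\frac\ell2(1+e^{-\theta/2})$. Integrate this bound with $t=0$ on $[\ell/2,x^*]$, and with $t=\ell/2$ on $[x^*,\ell]$. Since $\theta^{-1}\ln(1+e^{-\theta/2})<0.475$, we obtain
$$\hat U(\ell/2)\le A(k)+0.475\,\hat h(0)+\tfrac12\hat h(\ell/2).$$
Reversing time exchanges $a_n$ with $f_n$ and $U$ with $V$. The same argument thus gives
$$\hat V(\ell/2)\le F(i+1)+0.475\,\hat h(\ell)+\tfrac12\hat h(\ell/2).$$
Both inequalities are immediate when $\ell=0$.

Substitute them into (16), interpolated at $\ell/2$. The term $\hat h(\ell/2)$ cancels, leaving
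$$0.99\le0.475\big(h(i+1)+h(k)\big)+y_i+y_k+\ell+W(\sigma_i+\sigma_k).$$
Finally, $h(i+1)\le\sigma_i+y_i-0.99$ and $h(k)\le\sigma_k+y_k-0.99$, which gives (15). ∎

**Theorem 3.** In every system,
$$\Delta_{\rm IS}\le\max\left\{5\cdot10^6,\ 3000\sqrt{1+\kappa}\right\}\Delta^*.$$

**Proof:** Let $P$ be a $0.999$-stable pattern in the run, normalized as above. Suppose, for a contradiction, that some pattern $Q$ with rates $\lambda$ has
$$\Delta(Q)<\min\left\{2\cdot10^{-7},\ \frac1{3000\sqrt{1+\kappa}}\right\}.$$
Lemma 4 gives $X<0.001$.

A heavy source satisfies $2\gamma s_n<q_n\le(1+\kappa)s_n^2$, and hence $q_n>4\gamma^2/(1+\kappa)$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\frac{4\gamma^2W}{1+\kappa}\le\left(\sum_n\sqrt{\frac{w_nq_n}{u_n}}\right)^2\le2D(\lambda)R(\lambda)\le4\Delta(Q)^2.$$
Therefore $W<1/27^2<0.0014$.

Call packet $j$ of $P$ *long* if $\sigma_j\ge1/2$. Every other packet has $y_j\ge0.49$, because $0.99\le\Pi(j)\le\sigma_j+y_j$. Since $\langle y\rangle=2X<0.002$, a long packet exists. Let $\nu T$ be the number of long packets in one period, and let $\tau T$ be the total length of the other packets. Then
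$$\frac1T\sum_{j\text{ long}}y_j\le\frac2T\sum_{j\text{ long}}\sigma_jy_j\le2(2X-0.49\tau).$$

Sum (15) over the pairs of consecutive long packets in one period, and divide by $T$. This gives
$$1.9305\,\nu\le(0.95+2W)(1-\tau)+5.9\,(2X-0.49\tau)+\tau\le0.95+2W+11.8X-2.841\tau.$$
On the other hand, the Cauchy–Schwarz inequality and (4) give $(1-\tau)^2\le\nu\langle\sigma\rangle\le2\nu$. Hence $\nu\ge\frac12-\tau$. Combining the two bounds,
$$0.01525\le2W+11.8X<0.0028+0.0118=0.0146,$$
which is a contradiction. ∎

Theorems 1 and 3 show that the supremum of $\Delta_{\rm IS}/\Delta^*$, over all systems whose scov values are at most $\kappa$, is $\Theta(\sqrt{1+\kappa})$.

### 6.4 Two Sources ($N=2$)

**Theorem 4.** For two sources with arbitrary service time moments, weights and drop probabilities, $\Delta_{\rm IS}\le23\Delta^*$.

**Proof:** Let $P$ be a $\theta$-stable pattern in the run, with $\theta=0.999$. Let $Q$ be any pattern, with rates $\lambda$. Let $m$ be a source with the smaller value of $q_m/(2s_m)$, and let $n$ be the other source. Since $R(\lambda)$ is an average of these two values,
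$$s_m/2\le q_m/(2s_m)\le R(\lambda).$$

From $\bar a_m\bar f_m\ge0$, we get $u_ma_mf_m\ge s_m(a_m+f_m)-s_m^2/u_m$. Substituting this into (13) gives
$$\theta\Delta(P)\le(1-\theta)\Pi(j)+w_n\big(a_n(j)+f_n(j)\big)+\frac{w_ms_m}{u_m}+\frac{q_m}{2s_m}.$$
Average over $j$, and use (5) and $\langle\sigma\rangle\le s_n+s_m$. By the second inequality in (9),
$$(3\theta-2)\Delta(P)\le2X+w_ns_n+\frac{w_ms_m}{u_m}+3R(\lambda)\le2X+3\Delta(Q).$$
By Lemma 4, the ratio $r=\Delta(P)/\Delta(Q)$ therefore satisfies
$$0.997\,r\le3+4\sqrt{(1.001\,r+1)/0.999}.$$
The left side minus the right side is convex in $r$, negative at $0$, and positive at $23$. Hence $r<23$. ∎

## 7 Effect of the Iteration Budget

The results of Section 6 allow IS as many iterations as it needs. One might hope that a budget equal to the size of a good pattern is enough, at least for deterministic service times. The next example rules this out.

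**Theorem 5.** Let $L\ge9$ be an integer. Consider three sources with deterministic service times $(1,L,2L)$, weights $(1-2\eta,\eta,\eta)$, and drop probabilities in $[0,\eta]$. For all sufficiently small $\eta>0$:

1. Every pattern of size at most $L^2$ produced by IS has weighted AoI at least $L/6$.
2. For every $4\le K\le L^2$, some pattern of size $K$ has weighted AoI at most $3+5L^2/(2K)$.

In particular, with budget $I=L^2$, IS is at least $\sqrt I/33$ times worse than the best pattern of size $I$.

**Proof:** There are finitely many patterns of size at most $L^2$, and their AoI is continuous in the weights and drop probabilities. Thus, for small $\eta$, every run up to this size is also a run for the limit system with $w=(1,0,0)$ and no drops. In the limit system, $\Delta^\circ=1+\sum\ell^2/(2T)$, where the sum is over the cells.

The first step of IS produces the cells $(1,2)$ and $(1,3)$. Indeed, this gives $\Delta^\circ\le1+(2L+1)/2$, while every other insertion gives $\Delta^\circ>1+3L/2$.

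Measure the excess relative to the level $1+(L+1)/2$. The cells $(1,2)$, $(1,3)$ and $(1)$ then have excesses $0$, $E_0=L(2L+1)/2$ and $-L/2$, respectively. Suppose that the pattern consists of $k\ge1$ cells $(1,2)$, one cell $(1,3)$, and at most one cell $(1)$. Its total excess $E$ satisfies $0<E/T<L$.

Adding a packet of length $x\in\{L,2L\}$ to a cell other than $(1)$ increases the excess by more than $xL$, and so increases the AoI. Inserting source-1 creates a cell $(1)$ and decreases the AoI. Thus, if there is no cell $(1)$, IS creates one.

If there is such a cell, the remaining choices are to put source-2 in it, to put source-3 in it, or to insert source-1. They lead to the following values of the excess per unit time:
$$\frac{E_0}{T+L},\qquad\frac{2E_0}{T+2L},\qquad\frac{E_0-L}{T+1}.$$
The first is strictly the smallest when $T+L<(2L+1)(L-1)/2$. Here $T+L=k(L+1)+3L+2$, so this condition holds for $k\le L/2$ and $L\ge9$. Hence IS alternates between source-1 and source-2 until $k>L/2$.

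Let $S$ be the total length of the source-2 and source-3 packets. During the alternation, there are at most $S$ source-1 packets. Afterwards $S\ge L^2/2$, so there are at most $2S$ of them as long as the size is at most $L^2$. In both cases $T\le3S$, and (4) gives $\Delta\ge LS/(2T)\ge L/6$.

For the second claim, take one cell $(1,2)$, one cell $(1,3)$, and $K-4$ cells $(1)$. Then
$$\Delta^\circ=1+\frac{5L^2+6L+K-2}{2(K+3L-2)}\le2+\frac{5L^2}{2K},$$
and the claim follows by continuity. ∎

**Remark 3.** The order $\sqrt I$ is tight for three deterministic sources without drops. In that case, round robin has weighted AoI at most $\frac52s_{\max}$. By (4) and the Cauchy–Schwarz inequality, every pattern of size at most $I$ has weighted AoI at least $s_{\max}/(2\sqrt I)$.

## 8 Conclusions

We have shown that the worst-case ratio of IS with unlimited iterations is $\Theta(\sqrt{1+\kappa})$, and that three sources suffice to attain this order. Thus the robustness to variable service times observed for two sources does not extend to three, and allowing non-improving insertions does not restore it. With unlimited iterations, the ratio is bounded when the scov values are bounded, when the mean service times are equal, or when there are only two sources. With a finite budget, even three deterministic sources can defeat IS.

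Several questions remain open. The constant in Theorem 3 is probably far from the truth. We do not know how many iterations the upper bounds require in general. We also do not know whether IS always approaches the optimum for two sources with packet errors.
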